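# A Short Proof of the Sample Complexity of Bayesian Reinforcement Learning with Probably Optimistic Transitions

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Probably Optimistic Transition (POT) is a fast approximation of Bayesian Reinforcement Learning (RL). Kawaguchi and Araya-López stated that it is $\epsilon$-close to a simplified Bayesian planner on all but polynomially many time steps. Their argument combines several concentration bounds with the escape-probability analysis of an earlier algorithm. In this paper, we give a self-contained proof from two telescoping sums, a harmonic sum and Markov's inequality. The resulting bound is smaller than the original by a factor of $1/\epsilon$ and has no logarithm of the number of state-action pairs. We also show that POT is close to the standard Bayes-optimal policy. The guarantees hold under the agent's predictive distribution, and an example shows that the original statement fails if it is read as a statement about an arbitrary fixed environment.

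## Categories and Subject Descriptors

I.2.6 [Artificial Intelligence]: Learning

## General Terms

Algorithms, Theory

## Keywords

Bayesian Reinforcement Learning, Optimism, Sample Complexity

## 1. INTRODUCTION

An agent in an unknown environment must divide its effort between learning and earning. Bayesian RL [1] turns this into a single planning problem by making the agent's belief part of the state. That problem is usually too large to solve, so practical algorithms hold the belief fixed while planning and add some optimism. Three algorithms of this kind are BEB [2], BOLT [3] and POT [4]. Each comes with a bound on the number of steps at which it is noticeably worse than a Bayesian planner.

However, the route to the bound for POT, Theorem 1 of [4], is long. Optimism is derived from Chebyshev's inequality, Hoeffding's inequality, a union bound and an induction. The rest is delegated to the analysis of BOLT, which follows the known-state method of [5, 2]. That analysis builds a mixed value function and compares it with both the Bayesian value and the optimistic value. It then counts escapes from the known set by further Hoeffding and union bounds. The later related analysis in [6] also uses escape events, and we know of no shorter proof.

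In this paper, we prove the theorem without a mixed value function, escape events, or any of these concentration and union bounds. There are two observations. First, the theorem's hypotheses make optimism deterministic. Second, the gap between POT's optimistic value and its Bayesian value satisfies a Bellman equation, and the large one-step errors in this equation have a bounded sum on every trajectory.

Several ingredients are borrowed. That imagined observations help most when they all fall on the best state is the idea behind BOLT (see also [6]). Summing errors over the visits to each pair is standard in regret analysis [7]. Discarding the small errors is the clipping device of Simchowitz and Jamieson [8]. The step from a uniformly bounded mean to an exponential tail is a classical restart argument, akin to Khas'minskii's lemma [9]. We prove everything that we use.

Section 2 gives the definitions, and Sections 3.1 and 3.2 contain the whole proof. Section 3.3 is an extension, and Section 4 is the example.

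## 2. BACKGROUND

We consider a Markov Decision Process (MDP) with finite state and action sets $S$ and $A$, known rewards $R(s,a)\in[0,1]$, discount factor $\gamma\in(0,1)$ and unknown transitions. All values lie in $[0,1/(1-\gamma)]$. For vectors indexed by $S$, we write $q\cdot v$ for the inner product, $|q|$ for the sum of the entries and $\mathbf 1_s$ for a unit vector. We write $x_+=\max(x,0)$.

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$. As in the analysis [3] on which [4] relies, the horizon $H$ is a positive integer with $\gamma^H/(1-\gamma)\le\epsilon/2$. Put

$$h=\frac{\gamma}{1-\gamma},\qquad L=\ln\frac{2}{\epsilon(1-\gamma)}.$$

Since $1-H(1-\gamma)\le\gamma^H\le1-\gamma$ and $L\le H\ln(1/\gamma)\le H/h$, we have

$$h\le H\qquad\text{and}\qquad hL\le H. \tag{1}$$

### 2.1 Bayesian Reinforcement Learning

A belief $b$ consists of independent Dirichlet distributions, one for each pair $(s,a)$. Their parameter vectors $\alpha(s,a)$ are nonnegative and have positive *mass* $|\alpha(s,a)|$. The prior parameters are $\alpha_0$. The predictive distribution of the next state is $P(\cdot\mid b,s,a)=\alpha(s,a)/|\alpha(s,a)|$.

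Observing $(s,a,s')$ adds $\mathbf 1_{s'}$ to $\alpha(s,a)$ and gives the next belief $b'$. Under the *stopping rule* of [4], a pair whose mass is at least a threshold $m$ is *frozen*, and visiting it gives $b'=b$. The Bayes-optimal value satisfies

$$V^*(b,s)=\max_a\Big[R(s,a)+\gamma\sum_{s'}P(s'\mid b,s,a)\,V^*(b',s')\Big]. \tag{2}$$

The benchmark in [4] is Probably Upper Bounded belief-based (PUB) Bayesian planning. It looks ahead as in (2), but it leaves its imagined belief unchanged when a transition has already been counted $z(s,a,s')$ times. We write $V^*_{PUB}(b,s)$ for the optimal value of this lookahead, taken to depth $H$ or more, possibly infinite. We allow *arbitrary* caps $z$, so it does not matter how they are chosen.

### 2.2 Myopic Approach with Optimism

Given a parameter $\beta>0$, POT adds

$$\theta(s,a,\tilde s)=\min\Big\{H,\ \beta P(\tilde s\mid b,s,a)+\beta\sigma(s,a,\tilde s)+\sqrt{\beta/2}\Big\} \tag{3}$$

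artificial observations of a state $\tilde s$ of its choice. The term $\sigma$ measures posterior spread, and we use only that it is a nonnegative function of $\alpha(s,a)$ and $\tilde s$. POT solves

$$\tilde V_b(s)=\max_{a,\tilde s}\big[R(s,a)+\gamma\,\tilde P_b(s,a,\tilde s)\cdot\tilde V_b\big],\qquad
\tilde P_b(s,a,\tilde s)=\frac{\alpha(s,a)+\theta(s,a,\tilde s)\mathbf 1_{\tilde s}}{|\alpha(s,a)|+\theta(s,a,\tilde s)}, \tag{4}$$

and takes a maximizing action $\pi(b,s)$, with ties broken by any fixed rule. If $\theta\equiv H$, this is BOLT's transition model. As in [4], $V^{\mathcal A}(b,s)$ is the solution of (2) with $a=\pi(b,s)$ in place of the maximum.

## 3. ANALYSIS OF PROBABLY OPTIMISTIC TRANSITION

### 3.1 Hypotheses of the Theorem

Theorem 1 of [4] assumes the stopping rule with $m=4\theta^2/(\epsilon(1-\gamma))$, together with

$$\beta\ge H\lambda,\qquad \lambda\ge1,\qquad \lambda^2\ge4|S||A|c/\delta, \tag{5}$$

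where $c$ is the number of value function updates. It concludes that, with probability at least $1-\delta$, POT is $\epsilon$-close to PUB planning on all but

$$O\left(\frac{|S||A|\theta^2}{\epsilon^2(1-\gamma)^2}\ln\frac{2|S||A|}{\delta}\right) \tag{6}$$

steps. Four points in this statement need to be made precise.

*The sign.* The conclusion is printed as $V^*_{PUB}\le V^{\mathcal A}-\epsilon$, which fails when all rewards are zero. The intended inequality, as in [2, 3], is $V^{\mathcal A}\ge V^*_{PUB}-\epsilon$.

*The constant $\theta$.* In $m$ and in (6), $\theta$ stands for a single number. We take the supremum of (3) over beliefs, which is $H$. Thus $m=4H^2/(\epsilon(1-\gamma))$.

*The number $c$.* POT solves (4) again whenever its belief changes, and $\lambda$ is chosen before the run. So $c$ counts the updates that the stopping rule permits, and $c\ge\sum_{s,a}(m-|\alpha_0(s,a)|)_+$. The estimate $c\le|S||A|$ mentioned in [4] comes from [10], where it concerns an algorithm that replans only when a pair becomes known. Section 3.3 treats the parameter values obtained by nevertheless substituting $|S||A|$ for $c$.

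*The probability.* The run $X_t=(b_t,s_t)$ is the Markov chain underlying (2): $a_t=\pi(X_t)$ and $s_{t+1}\sim P(\cdot\mid b_t,s_t,a_t)$. The escape probabilities in [3] are likewise computed from the belief. Section 4 shows that the statement is false if the agent with the stopping rule is instead run in a fixed MDP, even one drawn from its prior.

### 3.2 Sample Complexity

We first show that either POT is as optimistic as its definition allows, or the agent has little left to learn.

**Lemma 1.** *Under (5), at least one of the following holds:*

*(a) $\theta(s,a,\tilde s)=H$ for every belief and all $s,a,\tilde s$;*

*(b) every pair has mass at least $3m/4$ throughout the run.*

*Proof.* If $c\ge H^2$, then $\lambda\ge2H$, so $\sqrt{\beta/2}\ge H$ and (a) holds. Otherwise $m-|\alpha_0(s,a)|\le c<H^2\le m/4$ for every pair, and masses never decrease. □

If all prior masses are at most $3m/4$, our conventions on $\theta$ and $c$ make no difference. Suppose that $m$ is defined from any value $\theta_0$ of (3), and that $c$ is the number of updates actually made. Some pair is visited infinitely often, so $c\ge m/4\ge\theta_0^2$ and $\lambda\ge2\theta_0$. Then (3) gives $\theta_0\ge\min\{H,\sqrt{H\theta_0}\}$. This forces $\theta_0=H$, and (a) follows.

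**Lemma 2** (Optimism). *Under (5), $V^*_{PUB}(b,s)\le\tilde V_b(s)+\epsilon/2$ for every belief $b$ of the run and every state $s$.*

*Proof.* Put $v=\tilde V_b$ and let $\tilde s$ maximize $v$. Follow any policy of the PUB planner from $(b,s)$, and let $(s_i,a_i)$ be its pair at depth $i\ge0$. Write $\alpha$, $n$, $p$ and $\theta$ for this pair's parameter vector, mass, predictive distribution and number (3) under $b$. Put $d=v(\tilde s)-p\cdot v\in[0,1/(1-\gamma)]$.

The planner draws its next state from $q=(\alpha+k)/(n+|k|)$ for some $k\ge0$ with $|k|\le i$. Hence

$$q\cdot v\le p\cdot v+\frac{i}{n+i}\,d,\qquad\text{while}\qquad \tilde P_b(s_i,a_i,\tilde s)\cdot v=p\cdot v+\frac{\theta}{n+\theta}\,d.$$

By (4),

$$R(s_i,a_i)+\gamma\,q\cdot v\le v(s_i)+w_i,\qquad w_i=h\Big(\frac{i}{n+i}-\frac{\theta}{n+\theta}\Big)_+.$$

Multiply by $\gamma^i$, take expectations and sum over $i<T$. The terms in $v$ telescope, so the first $T$ steps earn at most $v(s)+E\sum_{i<T}\gamma^iw_i$.

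In case (a) of Lemma 1, take $T=H$. These $w_i$ all vanish, and later steps earn at most $\gamma^H/(1-\gamma)\le\epsilon/2$. In case (b), sum over the whole lookahead. Here $w_i\le4hi/(3m)$, so (1) gives $\sum_i\gamma^iw_i\le4h^2/(3m(1-\gamma))\le\epsilon/3$. □

The next lemma replaces the whole escape analysis. It makes no assumption on $\beta$.

**Lemma 3** (Accuracy). *Let $N$ be the number of times $t$ at which $\tilde V_{b_t}(s_t)-V^{\mathcal A}(b_t,s_t)>\epsilon/2$. From every initial belief and state, with or without the stopping rule,*

$$E[N]\le M:=\frac{40\,|S||A|H^2}{\epsilon(1-\gamma)^2}.$$

*Proof.* Put $D(b,s)=\tilde V_b(s)-V^{\mathcal A}(b,s)$. At $(b,s)$, let $\tilde p$ be the maximizing distribution in (4). Let $\alpha$, $n$ and $p$ belong to the pair that POT selects. Subtracting the two Bellman equations gives

$$D(b,s)=e(b,s)+\gamma E\,D(b',s'),\qquad e(b,s)=\gamma(\tilde p-p)\cdot\tilde V_b+\gamma E\big[\tilde V_b(s')-\tilde V_{b'}(s')\big]. \tag{7}$$

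We bound $e$ by one elementary fact. If two distributions $q,q'$ both dominate a nonnegative vector of mass $1-\rho$, then $\gamma|(q-q')\cdot v|\le h\rho$ for every value function $v$.

If the pair is frozen, then $b'=b$, and both $p$ and $\tilde p$ dominate $\alpha/(n+H)$. So $e\le hH/m\le\epsilon(1-\gamma)/4$.

For any pair, put $\rho=(H+1)/(n+H+1)$. The vector $\alpha/(n+H+1)$ is dominated by $p$ and by all of this pair's distributions $\tilde P_b$ and $\tilde P_{b'}$. The distributions of the other pairs do not change. By (4), $\Delta=\|\tilde V_b-\tilde V_{b'}\|_\infty$ therefore satisfies $\Delta\le\gamma\Delta+h\rho$, and so

$$e\le h\rho+\frac{\gamma h\rho}{1-\gamma}=\frac{h\rho}{1-\gamma}\le\frac{2hH}{(1-\gamma)(n+1)}. \tag{8}$$

Let $\bar e_t=e(X_t)$ if $e(X_t)>\epsilon(1-\gamma)/4$, and let $\bar e_t=0$ otherwise. Suppose that $\bar e_t>0$ at the $j$-th visit to a pair. The pair is then not frozen, so $j\le n+1$, and (8) gives $n+1\le J:=8H/(\epsilon(1-\gamma)^3)$. Hence, on every trajectory,

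$$\sum_t\bar e_t\le|S||A|\,\frac{2hH}{1-\gamma}\,(1+\ln J)\le\frac{10\,|S||A|H^2}{1-\gamma}. \tag{9}$$

For the last step, $J\le H(1-\gamma)\exp(4L)$ gives $1+\ln J\le H(1-\gamma)+4L$, so $h(1+\ln J)\le5H$ by (1).

Iterating (7) gives $D(X_t)\le\epsilon/4+E\big[\sum_{i\ge0}\gamma^i\bar e_{t+i}\mid X_t\big]$. The conditional expectation is nonnegative, and it exceeds $\epsilon/4$ at every time counted by $N$. Thus, by (9),

$$E[N]\le\frac4\epsilon\,E\sum_{t\ge0}\sum_{i\ge0}\gamma^i\bar e_{t+i}\le\frac{4}{\epsilon(1-\gamma)}\,E\sum_t\bar e_t\le M.\qquad\square$$

We can now state the sample complexity.

**Theorem 1.** *Suppose that the agent uses the stopping rule and that (5) holds. Then, for every prior $\alpha_0$ and every choice of PUB caps, with probability at least $1-\delta$,*

$$V^{\mathcal A}(b_t,s_t)\ge V^*_{PUB}(b_t,s_t)-\epsilon$$

*for all but*

$$\lceil2M\rceil\,\Big\lceil\log_2\frac1\delta\Big\rceil=O\left(\frac{|S||A|H^2}{\epsilon(1-\gamma)^2}\ln\frac2\delta\right) \tag{10}$$

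*time steps. In particular, the bound (6) holds.*

*Proof.* By Lemma 2, every violating step is counted by $N$. Put $\ell=\lceil2M\rceil$. By Lemma 3 and Markov's inequality, $\Pr(N>\ell)\le1/2$ from every initial belief and state. Restart the chain at the $(j\ell+1)$-th counted step, which is a stopping time. This gives $\Pr(N>(j+1)\ell)\le\frac12\Pr(N>j\ell)$, so $\Pr(N>j\ell)\le2^{-j}$. Take $j=\lceil\log_2(1/\delta)\rceil$. □

The proof also works without the stopping rule if $\beta\ge2H^2$, since case (a) then holds directly. In that setting, the chain $X_t$ has exactly the law obtained by drawing an MDP from the prior and running POT in it.

### 3.3 Comparison with Standard Bayesian Planning

This section is not needed for Theorem 1. Substituting $c=|S||A|$ in (5) gives $\beta\ge2|S|H$, and in this range $\theta$ can vary between transitions. We show that POT still achieves standard near-Bayes optimality, which [4] regards as the stronger goal and does not claim.

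**Lemma 4.** *If $\epsilon\le1/3$ and $\beta\ge2|S|H$, then $V^*(b,s)\le\tilde V_b(s)$ for all $b$ and $s$, with or without the stopping rule.*

*Proof.* Fix $b$ and put $v=\tilde V_b$. For a pair $(s,a)$ with parameters $\alpha,n,p$ under $b$, define

$$u=\max_{\tilde s}\tilde P_b(s,a,\tilde s)\cdot v,\qquad g=n(u-p\cdot v)\ge0,\qquad f(x)=(v(x)-u)_+.$$

The inequality $\tilde P_b(s,a,x)\cdot v\le u$ gives $f(x)\le g/\theta(s,a,x)$. Also $\theta(s,a,x)\ge\min\{H,\beta p(x)\}$. Using (1) and $L\ge\ln6>3/2$, we get

$$h\,p\cdot f\le gh\Big(\frac1H+\frac{|S|}{\beta}\Big)\le\frac{3h}{2H}\,g\le g. \tag{11}$$

Suppose that further counts $k$ have been added to this pair. Put $n_k=n+|k|$, $q=(\alpha+k)/n_k$ and $\phi=k\cdot f/n_k$. Then $q\cdot v\le u+\phi-g/n_k$. One more observation, drawn from $q$, changes $\phi$ to $\phi'$ with

$$E\phi'=\frac{k\cdot f+q\cdot f}{n_k+1}=\phi+\frac{\alpha\cdot f}{n_k(n_k+1)}\le\phi+\frac{g}{h\,n_k},$$

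by (11). The final bound also holds for a frozen pair, where $\phi'=\phi$. Since $\gamma(1+h)=h$,

$$R(s,a)+\gamma\,(q\cdot v+hE\phi')\le R(s,a)+\gamma u+h\phi\le v(s)+h\phi.$$

The terms $\phi$ of the other pairs are nonnegative and unchanged. So the bounded function $W=v(s)+h\sum_{\text{pairs}}\phi$ satisfies $R(s,a)+\gamma EW'\le W$ for every action, at every belief reachable from $b$. Iteration gives $V^*\le W$. At $b$ itself, every $\phi$ is zero. □

**Theorem 2.** *Let $\epsilon\le1/3$ and $\beta\ge2|S|H$. With or without the stopping rule, with probability at least $1-\delta$, we have $V^{\mathcal A}(b_t,s_t)\ge V^*(b_t,s_t)-\epsilon$ for all but the number of steps in (10).*

*Proof.* Use Lemma 4 in place of Lemma 2 in the proof of Theorem 1. □

Theorem 2 compares POT with the Bayesian value of every policy, including the one that PUB planning selects. Unlike Theorem 1, it does not bound the PUB planner's internal estimate of that value.

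## 4. EXAMPLE

In this section, we show that (6) fails if the agent uses the stopping rule while the transitions come from one MDP drawn from the prior. Take $\gamma=1/2$, $\epsilon=1/64$ and $H=8$, so that $m=2^{15}$. There are two actions, *safe* and *risky*. The states are a hub, where the run starts, $K$ leaves and a prize.

| State | Action | Reward | Prior parameters |
|---|---|---|---|
| hub | either | 0 | $m/(2K)$ on each leaf |
| leaf | safe | 1/4 | $m/2$ on the hub |
| leaf | risky | 0 | 1 on the hub |
| prize | either | 1 | 1 on the prize |

All other parameters are zero, so the run alternates between the hub and the leaves. Under (5), Lemma 1 gives $\theta\equiv H$.

First, POT takes the risky action at every unvisited leaf. Indeed, $\tilde V_b(\text{prize})=2$ and $d:=2-\tilde V_b(\text{hub})\ge1$. In (4), the risky action scores $(2-d/9)/2$. The safe action scores at most $1/4+(2-8d/9)/2$, which is smaller.

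Second, suppose that the agent is at the hub and at least half of the leaves are unvisited. The hub masses never exceed $m$, so the agent predicts an unvisited leaf with probability at least $1/4$. Always playing safe earns $1/6$. Hence $V^{\mathcal A}\le1/6-1/32$, while $V^*_{PUB}\ge1/6-\epsilon/2$. The gap exceeds $\epsilon$.

Third, let the MDP be drawn from the prior. The $i$-th use of a hub action yields a new leaf with probability at most $(m/2)/(m/2+i-1)\le m/(2i)$. So $T$ visits to the hub reveal at most $m(1+\ln T)$ leaves in expectation. For $T=\lfloor\exp(K/(4m)-1)\rfloor$, this is at most $K/4$. With probability at least $1/2$, half of the leaves remain unvisited, and all $T$ visits violate the conclusion.

Since $T$ is exponential in $|S|$, this contradicts (6) for $\delta<1/2$ and large $K$. By averaging over the prior, (6) also fails for some fixed MDP.

## 5. CONCLUSION

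In this paper, we gave a direct proof of the sample complexity of POT. The hypotheses make optimism deterministic, and one Bellman equation charges every inaccurate step to one-step errors with a bounded total. The argument covers every choice of PUB caps and saves a factor of $1/\epsilon$. With a different optimism lemma, it also gives closeness to standard Bayesian planning.

The example shows that the guarantee concerns the agent's beliefs and does not extend to all fixed environments. It would be useful to identify the priors for which it does extend, and to find the smallest $\beta$ for which Lemma 4 remains true.
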